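# A short convergence proof for fractional-order gradient descent learning of BP neural networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fractional calculus; Backpropagation; Caputo derivative; Monotonicity; Convergence

## Abstract

Wang, Wen, Gou, Ye, and Chen (2017) analyzed a Caputo-type backpropagation (BP) algorithm for sigmoid networks with one hidden layer. Their theorem says that, if the weights stay bounded and the learning rate obeys an explicit bound, the error is nonincreasing and the fractional-order gradient tends to zero. If the weights accumulate only in a region with finitely many fractional-order stationary points, they also converge. We give a short, self-contained proof of the whole theorem with the same bound on the learning rate. One Taylor expansion along each step gives monotonicity and weak convergence, and a level-crossing argument for a single coordinate gives strong convergence.

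## 1. Introduction

Fractional-order gradient methods modify the descent direction by means of a derivative of non-integer order. Wang, Wen, Gou, Ye, and Chen (2017) introduced such a method for the BP training of feedforward networks. For bounded weight sequences and an explicit range of learning rates, their Theorem 4.1 gives monotonicity of the error and weak convergence, meaning that the fractional-order gradient tends to zero. Under a finiteness assumption on the stationary points it gives strong convergence, meaning convergence of the weights.

Their proof splits the change of the error into four terms and estimates each one. Two of these terms are split again into cases, because the argument divides by a factor that may vanish. Weak convergence is then obtained by summing a series, and strong convergence by trapping the iterates in one of several disjoint balls.

Related algorithms have been studied since. Wei, Kang, Yin, and Wang (2020) and Sheng, Wei, Chen, and Wang (2020) use truncated Caputo derivatives, which are multiples of the ordinary derivative. Raubitzek, Goldenits, Schrittwieser, König, and Mallinger (2026) describe related optimizers explicitly as rescalings of the current gradient. Closest to our approach are Aggarwal (2024) and Partohaghighi, Marcia, and Chen (2026), who analyze fractional methods under the usual hypotheses of smooth optimization. The former chooses the terminal of the derivative from the current gradient, and the latter multiply the gradient by one positive scalar. Both treat iterations different from the present one and take a smoothness constant as given, so their theorems do not supply the explicit bound of Wang et al. (2017).

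This paper reproves Theorem 4.1 of Wang et al. (2017) without using any of their estimates. There are three simplifications.

1. **No cases.** Each weight takes an ordinary gradient step with its own learning rate in an interval $[0,1/A]$, where $A$ is the denominator of the original bound. This gives the first-order decrease in one line, whether or not some of these rates vanish.

2. **One expansion.** We expand the error once, along the segment between consecutive iterates. This replaces the four-term decomposition, and weak convergence follows without a series. The argument also covers a learning rate equal to the bound, where the constant $\beta$ in the original Eq. (57) is zero.

3. **One coordinate at a time.** A coordinate that fails to converge crosses every level in some interval infinitely often, and each level produces a different stationary point. No neighborhoods or induction are needed.

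The tools are classical. The second-order estimate is the usual descent argument for scaled gradient methods (Bertsekas, 1999). The third item is a one-dimensional form of the theorem of Ostrowski (1973) that a bounded sequence in $\mathbb R^d$ with vanishing steps has a connected set of limit points; see also Bauschke, Dao, and Moursi (2015, Corollary 2.7). Coordinatewise reasoning of this kind was used for BP networks by Wu, Wang, Cheng, and Li (2011). Our contribution is to show that these tools give the entire theorem, with its constant, in about a page. Every step beyond elementary calculus is proved below.

Section 2 recalls the Caputo derivative, and Section 3 describes the algorithm. The theorem is stated in Section 4, Section 5 concludes, and the proof is in the Appendix.

## 2. Fractional-order derivative

**Definition 2.1** (*Caputo derivative*). For $0<\alpha<1$ and a continuously differentiable function $\varphi$ on $[c,t]$, set

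$$
{}_cD_t^\alpha\varphi(t)=\frac1{\Gamma(1-\alpha)}\int_c^t(t-\tau)^{-\alpha}\varphi'(\tau)\,d\tau .
$$

Since $(1-\alpha)\Gamma(1-\alpha)=\Gamma(2-\alpha)$, an affine function $\varphi$ satisfies

$$
{}_cD_t^\alpha\varphi(t)=\frac{(t-c)^{1-\alpha}}{\Gamma(2-\alpha)}\,\varphi'(t). \tag{1}
$$

## 3. Algorithm description

The network has $p$ inputs, $n$ hidden neurons with activation $g$, and one output neuron with activation $f$. The hidden weights form a matrix $\mathbf V$ with rows $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^p$, and the output weights form a vector $\mathbf u\in\mathbb R^n$. We list all weights as $\mathbf w=(\mathbf u,\mathbf V)=(w_1,\dots,w_d)$, where $d=n(p+1)$. For vectors and matrices alike, $\|\cdot\|$ is the Euclidean norm of the list of entries.

### 3.1. BP algorithm based on the ordinary gradient

Given samples $(\mathbf x^j,O^j)\in\mathbb R^p\times\mathbb R$, $1\le j\le J$, the error is

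$$
E(\mathbf w)=\sum_{j=1}^J f_j\Big(\sum_{i=1}^n u_i\,g(\mathbf v_i\cdot\mathbf x^j)\Big),
\qquad f_j(t)=\tfrac12\big(O^j-f(t)\big)^2. \tag{2}
$$

Ordinary BP with learning rate $\eta>0$ replaces $\mathbf w$ by $\mathbf w-\eta\nabla E(\mathbf w)$. We write $\partial_lE$ for $\partial E/\partial w_l$.

### 3.2. BP algorithm based on the Caputo derivative

Fix $0<\alpha<1$. The input of a neuron is affine in each of its incoming weights. Wang et al. (2017) apply (1) to this innermost factor of the chain rule and keep ordinary derivatives in the other factors. The resulting fractional-order gradient, given in their Eqs. (20) and (24), has components

$$
\big({}_cD^\alpha_{\mathbf w}E(\mathbf w)\big)_l=\frac{(w_l-c)^{1-\alpha}}{\Gamma(2-\alpha)}\,\partial_lE(\mathbf w),
\qquad 1\le l\le d. \tag{3}
$$

Starting from $\mathbf w^0$, the algorithm sets

$$
\mathbf w^{k+1}=\mathbf w^k-\eta\;{}_cD^\alpha_{\mathbf w}E(\mathbf w^k),\qquad k\in\mathbb N. \tag{4}
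$$

Their terminal $c$ is the minimum of the weights $w_l^k$ over $l$ and $k$. We allow any constant $c$ with $c\le w_l^k$ for all $l$ and $k$. Remark 4.2 covers a minimum that is recomputed at each step.

Formula (1) fails for general $\varphi$, so (3) need not equal the Caputo derivative of $E$ itself. We take (3) as the definition of the search direction, since it is the direction analyzed in the original proof.

## 4. Main results

For sigmoid activations, the functions $|g|,|g'|,|g''|,|f_j'|,|f_j''|$, $1\le j\le J$, have a common upper bound $C_1>0$ on $\mathbb R$. Put

$$
C_2=\max_{1\le j\le J}\|\mathbf x^j\|,\qquad C_3=\sup_{k\in\mathbb N}\|\mathbf w^k\|.
$$

The bound on the learning rate in Eq. (28) of Wang et al. (2017) is

$$
\gamma=\frac{\Gamma(2-\alpha)}{A\,(C_3-c)^{1-\alpha}}, \tag{5}
$$

read as $+\infty$ if $C_3=c$, where

$$
A=\tfrac12 nJC_1^2C_2^2C_3+\tfrac12JC_1(1+C_1^2C_2^2)+JC_1^3(n+C_2^2C_3^2). \tag{6}
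$$

Let $\Phi\subset\mathbb R^d$ be any set containing the limit points of $\{\mathbf w^k\}$, and let

$$
\widehat\Phi=\{\mathbf w\in\Phi\cap[c,\infty)^d:\ {}_cD^\alpha_{\mathbf w}E(\mathbf w)=0\}.
$$

The original paper takes $\Phi$ bounded and open, and its proof uses tacitly that $\Phi$ contains the limit points. Stating this loses nothing, because conclusion (iv) below implies it.

The assumptions are:

- **(A1)** $f$ and $g$ are the usual sigmoid functions.
- **(A2)** The sequence $\{\mathbf w^k\}$ is bounded.
- **(A3)** $0<\eta\le\gamma$.
- **(A4)** $\widehat\Phi$ is finite.

**Theorem 4.1** (Wang et al., 2017). *Let $E$ be given by (2), and let $\{\mathbf w^k\}$ be generated by (3) and (4) from any initial value. Under (A1)–(A3):*

(i) *$E(\mathbf w^{k+1})\le E(\mathbf w^k)$ for every $k\in\mathbb N$;*

(ii) *$E(\mathbf w^k)$ converges to some $E^*\ge0$;*

(iii) *$\lim_{k\to\infty}\|{}_cD^\alpha_{\mathbf w}E(\mathbf w^k)\|=0$.*

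*Under (A1)–(A4), moreover:*

(iv) *$\mathbf w^k$ converges to some $\mathbf w^*\in\widehat\Phi$.*

**Remark 4.2.** Suppose that $c$ in (3) is replaced by $c(\mathbf w)=\min_l w_l$, and that (A3) holds with $c=c(\mathbf w^k)$ for every $k$. Let $\widehat\Phi$ be the zero set in $\Phi$ of the resulting gradient. The theorem then holds with the same proof. Indeed, the terminal matters only for the bound (7) below and for the continuity of (3) on a closed set containing the iterates, which is now $\mathbb R^d$.

**Remark 4.3.** From (A1) the proof uses only that $f$ and $g$ are twice continuously differentiable and that $C_1$ is finite. In (A4), "finite" may be replaced by "countable".

## 5. Conclusions

The algorithm (3)–(4) is gradient descent with a separate nonnegative learning rate for each weight. Under (A1)–(A3), these rates are small enough for the first-order decrease of the error to outweigh its curvature, which gives monotonicity and weak convergence together. Under (A4), no coordinate can keep oscillating, which gives strong convergence. As in the original theorem, boundedness of the weights is assumed, and stationarity refers to (3): at the limit, each coordinate satisfies $\partial_lE(\mathbf w^*)=0$ or $w_l^*=c$.

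## Appendix

**Proof of (i)–(iii) of Theorem 4.1.** Fix $k$, and put $\mathbf h=\mathbf w^{k+1}-\mathbf w^k$ and $\varphi(t)=E(\mathbf w^k+t\mathbf h)$ for $0\le t\le1$. We bound $\varphi'(0)$ and $\varphi''(t)$.

*The slope.* By (3) and (4), $h_l=-\eta_l\,\partial_lE(\mathbf w^k)$, where

$$
\eta_l=\frac{\eta\,(w_l^k-c)^{1-\alpha}}{\Gamma(2-\alpha)}\in\Big[0,\frac1A\Big]. \tag{7}
$$

The inclusion follows from $c\le w_l^k\le C_3$, (A3) and (5). Thus $\eta_l\ge A\eta_l^2$, and

$$
\varphi'(0)=-\sum_{l=1}^d\eta_l\big(\partial_lE(\mathbf w^k)\big)^2\le-A\|\mathbf h\|^2. \tag{8}
$$

*The curvature.* Split into output and hidden weights as $\mathbf h=(\mathbf a,\mathbf B)$ and $\mathbf w^k+t\mathbf h=(\mathbf u,\mathbf V)$. Then $\|\mathbf h\|^2=\|\mathbf a\|^2+\|\mathbf B\|^2$. Also $\|\mathbf u\|\le C_3$, because both ends of the segment lie in the ball $\|\mathbf w\|\le C_3$.

For the $j$th sample, let $\zeta_j(t)=\sum_iu_i\,g(\mathbf v_i\cdot\mathbf x^j)$ and $\mathbf s=\mathbf B\mathbf x^j$, so that $\|\mathbf s\|\le C_2\|\mathbf B\|$. The $t$-derivatives of $u_i$ and $\mathbf v_i\cdot\mathbf x^j$ are the constants $a_i$ and $s_i$. With $g,g',g''$ evaluated at $\mathbf v_i\cdot\mathbf x^j$, the Cauchy–Schwarz inequality gives

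$$
\begin{aligned}
|\zeta_j'|&=\Big|\sum_i(a_ig+u_is_ig')\Big|
\le C_1\big(\sqrt n\,\|\mathbf a\|+C_2C_3\|\mathbf B\|\big)
\le C_1\sqrt{n+C_2^2C_3^2}\;\|\mathbf h\|,\\
|\zeta_j''|&=\Big|\sum_i(u_is_i^2g''+2a_is_ig')\Big|
\le C_1\big(C_2^2C_3\|\mathbf B\|^2+2C_2\|\mathbf a\|\|\mathbf B\|\big)
\le C_1(C_2^2C_3+C_2)\|\mathbf h\|^2 .
\end{aligned}
$$

Hence $\varphi''=\sum_j\big(f_j'(\zeta_j)\,\zeta_j''+f_j''(\zeta_j)\,(\zeta_j')^2\big)\le L\|\mathbf h\|^2$ on $[0,1]$, where

$$
L=JC_1^2C_2^2C_3+JC_1^2C_2+JC_1^3(n+C_2^2C_3^2). \tag{9}
$$

Comparing (9) with (6) term by term, and using $n\ge1$ and $C_1C_2<1+C_1^2C_2^2$, we find $L<2A$.

*The decrease.* Taylor's formula gives $\varphi(1)\le\varphi(0)+\varphi'(0)+\frac L2\|\mathbf h\|^2$. By (8) and (4),

$$
E(\mathbf w^k)-E(\mathbf w^{k+1})\ \ge\ \Big(A-\frac L2\Big)\,\eta^2\,\big\|{}_cD^\alpha_{\mathbf w}E(\mathbf w^k)\big\|^2. \tag{10}
$$

The coefficient on the right is positive and independent of $k$. This proves (i), and (ii) follows since $E\ge0$. By (ii), the left side of (10) tends to zero, which proves (iii). ∎

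**Proof of (iv) of Theorem 4.1.** The map (3) is continuous on $[c,\infty)^d$, so by (iii) every limit point of $\{\mathbf w^k\}$ lies in $\widehat\Phi$. It therefore suffices to show that each coordinate converges.

Suppose that $\liminf_k w_l^k<\limsup_k w_l^k$ for some $l$, and take any $\tau$ strictly between these numbers. Then

$$
w_l^k\le\tau<w_l^{k+1}\qquad\text{for infinitely many }k.
$$

The steps tend to zero by (iii) and (4), so $w_l^k\to\tau$ along these indices. By (A2), a further subsequence of $\{\mathbf w^k\}$ converges, and its limit is a point of $\widehat\Phi$ with $l$th coordinate $\tau$. Since $\tau$ ranges over an interval, $\widehat\Phi$ is uncountable, contrary to (A4). ∎
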